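# Divergence Frontiers from Short Summaries: Bits, Samples, and the Limits of Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often scored against a stored summary of the reference data. We determine how accurately a divergence frontier can be estimated in this way. With $k$ bins, $n$ observations from each distribution, and summaries of $m\le k/1000$ bits, the minimax error for the frontier and the frontier integral is of order
$$\min\Big\{1,\frac{k}{n\log m}\Big\}+\frac1{\sqrt n}+\frac1{\sqrt m}.$$
The upper bound uses two separately computed summaries. The lower bound allows interaction and exact knowledge of the model. We also show that no separate smoothing of the two samples, Good–Turing and Krichevsky–Trofimov included, improves the worst-case rate of the empirical estimator. The effective sample size $n\log m$ extends to a general class of $f$-divergences, to total variation, and to the squared Hellinger distance.

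## 1 Introduction

Divergence frontiers, introduced by Djolonga et al. [6], describe how a generative model $Q$ trades quality against coverage of a target $P$. In practice both distributions are quantized into $k$ bins, and the frontier is estimated from $n$ observations of each. Liu et al. [15] analyzed this procedure and proposed the frontier integral as a scalar score. They bounded the statistical error by $O((\sqrt{k/n}+k/n)\log n)$ and recommended smoothing the two histograms.

Their estimators have a useful feature: each sample is processed without looking at the other. The reference data can thus be summarized once and compared with any later model, as is customary for the Fréchet Inception Distance [11]. A histogram, however, grows with the quantization level, and it is unclear how much of it is needed.

This suggests three questions: (a) How accurately can a frontier be recovered if each sample is reduced to $m$ bits? (b) Does it help to query the holder of the reference data interactively, or to know the model exactly? (c) Can a well-chosen smoothing rule attain the best accuracy?

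**Outline.** Sec. 2 defines the problem. Sec. 3 answers the first two questions with matching bounds. Sec. 4 answers the third in the negative and treats other divergences. Complete proofs are in the Appendix.

**Related work.** The bounds of [15] are developed further in [17]. With unrestricted access to the data, optimal estimators of entropy, $L_1$ distance and several divergences gain a logarithmic factor in sample size over the empirical ones [9, 10, 12, 13, 21, 24]. Those works impose no limit on storage or communication. Our results show how much of the gain survives such a limit.

Sketches of information divergences are known when the distributions are given exactly [1], building on [3, 22]. Applied to histograms, they inherit the bias of the empirical estimator. The constant-space entropy estimator of [2] uses a number of observations at least linear in $k$.

The closest setting is that of Andoni, Malkin and Nosatzki [4]; see also [5]. Two parties, each with $n\gtrsim k^{2/3}$ observations, test $P=Q$ against a constant separation. The optimal communication is $1+(k/n)^2$ up to logarithmic factors. For estimation to a small constant accuracy, we find that it is exponential in $k/n$. Our lower bound uses the inequality of Hadar et al. [8] for detecting correlation.

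**Notation.** The quantizer is fixed, so $P$ and $Q$ are distributions on $k\ge2$ bins. Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $\mathrm{poi}_j(x)=e^{-x}x^j/j!$. Positive constants $c,C$ may change between occurrences. They are absolute, except in lower bounds for a general $f$-divergence, where they may depend on $f$.

## 2 Divergence frontiers and summaries

**The frontier.** Let $R_\lambda=\lambda P+(1-\lambda)Q$. The frontier consists of the points $(\mathrm{KL}(P\|R_\lambda),\mathrm{KL}(Q\|R_\lambda))$, $0<\lambda<1$. The linearized cost and the frontier integral are
$$\mathcal L_\lambda=\lambda\,\mathrm{KL}(P\|R_\lambda)+(1-\lambda)\,\mathrm{KL}(Q\|R_\lambda),\qquad \mathrm{FI}=2\int_0^1\mathcal L_\lambda\,d\lambda .$$

We measure the error of an estimated frontier by $\sup_\lambda|\hat{\mathcal L}_\lambda-\mathcal L_\lambda|$. To interpret this, recall that $R_\lambda$ minimizes the linearized objective [6]. The frontier therefore lies on the boundary of
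$$\{(u,v):\lambda u+(1-\lambda)v\ge\mathcal L_\lambda\text{ for all }\lambda\}.$$
If the error is at most $\varepsilon$, each of the true and estimated regions contains the other shifted by $(\varepsilon,\varepsilon)$. This geometric loss requires no truncation of $\lambda$.

**Summaries and protocols.** Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent. Private randomness and a shared random seed are free.

- An *$m$-bit summary scheme* maps each sample separately to $m$ bits. The estimate is computed from the two strings and the seed.
- In an *$m$-bit protocol*, a curator holds $X_1,\dots,X_n$ and an evaluator knows $Q$ exactly. They exchange at most $m$ bits in any number of rounds, and the evaluator reports the estimate.

Every summary scheme gives a protocol, since the evaluator can draw the $Y_i$.

## 3 Main results

Define
$$\delta=1\wedge\frac{k}{n\log m},\qquad \mathcal E=\delta+\frac1{\sqrt n}+\frac1{\sqrt m}.$$

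**Theorem 1.** *Let $n\ge1$ and $2\le m\le k/1000$.*

*(a) There is an $m$-bit summary scheme such that, for all $P,Q$,*
$$\mathbb E\sup_{0<\lambda<1}|\hat{\mathcal L}_\lambda-\mathcal L_\lambda|\le C\mathcal E,\qquad \mathbb E|\widehat{\mathrm{FI}}-\mathrm{FI}|\le C\mathcal E .$$

*(b) Every $m$-bit protocol satisfies $\sup_{P,Q}\mathbb E|\widehat{\mathrm{FI}}-\mathrm{FI}|\ge c\,\mathcal E$. Consequently, the same order of lower bound holds for the frontier.*

The theorem has three consequences. First, interaction and unlimited access to the model improve the worst-case error by at most a constant factor.

Second, in the stated range, a small error $\varepsilon$ requires
$$n\ge c\,\varepsilon^{-2}\qquad\text{and}\qquad m\ge\max\big\{c\,\varepsilon^{-2},\ e^{ck/(n\varepsilon)}\big\},$$
and these conditions with $C$ in place of $c$ suffice. With $Ck/\varepsilon$ observations, the summary length need not depend on $k$. Dividing that sample size by $D$ requires $e^{\Omega(D)}$ bits.

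Third, any budget $m\to\infty$, however slowly it grows, permits consistent estimation from $o(k)$ observations. For fixed small $\varepsilon$, the sample size $O(k/\log k)$ is attainable exactly when $m=k^{\Omega(1)}$. No amount of communication improves that order (Prop. 10).

**The estimator.** Each summary has two parts. A sketch reproduces the empirical frontier to accuracy $m^{-1/2}$. The exact counts in about $m^{3/4}$ random bins then correct its bias.

The correction comes from signed measures that, in expectation, turn a Poisson count into a nonnegative variable with the same mean and a variance smaller by a factor of order $L$. They inflate fluctuations by $e^{O(L)}$, which the sampled bins can absorb when $L$ is a small multiple of $\log m$. We construct them by deconvolution [20] in $\mathbb R^4$, using the classical relation between squared Bessel processes of dimensions zero and four [18].

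**The lower bound.** The arguments of [21, 24] use two priors whose count distributions are close in total variation. That property is too weak here, because a rare count could reveal which prior was used and the curator could cheaply point to its bin. We construct priors for which the likelihood ratio of *every* count is $1\pm e^{-\Omega(L)}$, although the divergence changes by order $1/(nL)$ per bin. Estimating the frontier then requires detecting an exponentially small correlation between the two parties' inputs.

## 4 Smoothed estimators and other $f$-divergences

**Separate smoothing.** Call an estimator *separately smoothed* if it has the form $\mathrm{FI}(\tilde P,\tilde Q)$, where $\tilde P$ is a distribution computed from the $X_i$ and $\tilde Q$ is one computed from the $Y_i$. The two rules may differ, share randomness, and use any common countable output alphabet. Storage is unrestricted. This class contains all the estimators of [15].

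**Theorem 2.** *For all $n\ge1$ and $k\ge2$, every separately smoothed estimator satisfies*
$$\sup_{P,Q}\mathbb E|\mathrm{FI}(\tilde P,\tilde Q)-\mathrm{FI}(P,Q)|\ge c\Big[\Big(1\wedge\frac kn\Big)+\frac1{\sqrt n}\Big].$$
*The empirical estimator attains this order.*

Smoothing can still help on particular distributions, as the experiments of [15] show. But when $n=o(k)$, no smoothing rule is uniformly consistent, whereas short summaries can be. The closest earlier statement is [12, Lemma 8], for $L_1$ distance with $Q$ known. Our proof uses a correlation argument in the spirit of [16].

**Other divergences.** Let $D_f=\sum_aQ(a)f(P(a)/Q(a))$, with $f$ convex, $f(1)=0$, and the usual conventions at zero. Call $f$ *regular* if it is twice continuously differentiable, is not affine, and satisfies
$$K_f:=\sup_{t>0}t(1+t)f''(t)<\infty .$$
Finiteness of $K_f$ is equivalent to Assumption (A3) of [15]. It holds for the interpolated KL, Jensen–Shannon, Le Cam and interpolated $\chi^2$ divergences. Two examples outside this class are
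$$\mathrm{TV}=1-\sum_aP(a)\wedge Q(a),\qquad \mathrm H^2=1-\sum_a\sqrt{P(a)Q(a)} .$$
The first determines the point of the precision–recall curve of [19] at which precision equals recall.

**Theorem 3.** *Let $n\ge1$ and $2\le m\le k/1000$.*

*(a) A single $m$-bit summary scheme satisfies, for all $P,Q$,*
$$\mathbb E\sup_{f\text{ regular}}K_f^{-1}|\hat D_f-D_f|\le C\mathcal E .$$
*For each regular $f$, every $m$-bit protocol has worst-case expected error at least $c_f\,\mathcal E$, where $c_f>0$.*

*(b) For $\mathrm{TV}$ and for $\mathrm H^2$, the minimax expected absolute error is of order $\sqrt\delta+m^{-1/2}$, both over summary schemes and over protocols.*

The generator of $\mathcal L_\lambda$ has
$$f''(t)=\frac{\lambda(1-\lambda)}{t(\lambda t+1-\lambda)},$$
so $K_f\le1$ for every $\lambda$, and $K_f\le2$ for $\mathrm{FI}$. Theorem 1 therefore follows from Theorem 3(a).

## 5 Conclusion

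For the bias of a divergence frontier, $n$ observations summarized in $m$ bits are worth order $n\log m$ observations given to the empirical estimator. Interaction cannot increase this gain, and separate smoothing obtains none of it in the worst case. The results concern rates: the constants in our construction are large, and we have not evaluated it on data. A practical version and the exact dependence on $m$ beyond $k/1000$ are left for future work.

## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, S. Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225.

[2] J. Acharya, S. Bhadane, P. Indyk, Z. Sun. Estimating entropy of distributions in constant space. *NeurIPS*, 2019.

[3] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[4] A. Andoni, T. Malkin, N. S. Nosatzki. Two party distribution testing: communication and security. arXiv:1811.04065.

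[5] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

[6] J. Djolonga et al. Precision-recall curves using information divergence frontiers. *AISTATS*, 2020.

[7] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

[8] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

[9] Y. Han, J. Jiao, T. Weissman. Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.

[10] Y. Hao, A. Orlitsky. Data amplification: instance-optimal property estimation. *ICML*, 2020.

[11] M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

[12] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. arXiv:1705.00807.

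[13] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[14] F. Liese, I. Vajda. On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory*, 2006.

[15] L. Liu, K. Pillutla, S. Welleck, S. Oh, Y. Choi, Z. Harchaoui. Divergence frontiers for generative models: sample complexity, quantization effects, and frontier integrals. *NeurIPS*, 2021.

[16] R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Trans. Comput. Theory*, 2014.

[17] K. Pillutla et al. MAUVE scores for generative models: theory and practice. *JMLR*, 2023.

[18] J. Pitman, M. Yor. A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete*, 1982.

[19] M. Sajjadi et al. Assessing generative models via precision and recall. *NeurIPS*, 2018.

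[20] L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

[21] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[22] A. Vedaldi, A. Zisserman. Efficient additive kernels via explicit feature maps. *IEEE Trans. PAMI*, 2012.

[23] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

[24] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

# Appendix

## A Precision–recall representation and useful lemmas

For $t>0$, let $\phi_t(x,y)=x\wedge ty$ and $\Pi_t(P,Q)=\sum_a\phi_t(P(a),Q(a))$. This parametrizes the precision–recall curve of [19]. Every bounded $f$-divergence has the standard representation [14]
$$D_f=\int_0^\infty\big[(1\wedge t)-\Pi_t\big]f''(dt)=\chi(1,1)-\sum_a\chi(P(a),Q(a)),\qquad \chi:=\int\phi_t\,f''(dt). \tag{1}$$
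Indeed, $f(s)+\int(s\wedge t)f''(dt)$ is affine in $s$. Total variation has $\chi=\phi_1$, and $\mathrm H^2$ has $\chi(x,y)=\sqrt{xy}$.

Put
$$\|G\|_*=\int_0^\infty\frac{|G_t|}{t(1+t)}\,dt .$$
Substituting an estimate $\hat\Pi$ into (1) gives, for every regular $f$,
$$|\hat D_f-D_f|\le K_f\|\hat\Pi-\Pi\|_* . \tag{2}$$
We will use $\|\sqrt t\|_*=\pi$ and $\|\Pi\|_*\le\|1\wedge t\|_*=2\log2$.

Each $\chi$ is nondecreasing in both arguments and homogeneous of degree one. Thus, for $x,y>0$ and $x',y'\ge0$,
$$|\chi(x',y')-\chi(x,y)|\le\chi(x,y)\big(|x'/x-1|+|y'/y-1|\big). \tag{3}$$
Since $\phi_t(x,y)\le\sqrt{txy}$, it follows that
$$|\phi_t(x',y')-\phi_t(x,y)|\le\sqrt t\,\Big(\sqrt{y/x}\,|x'-x|+\sqrt{x/y}\,|y'-y|\Big). \tag{4}$$

**Lemma 4 (Bias).** *Let $P',Q'$ be random nonnegative vectors with means $P,Q$. Suppose that $\operatorname{Var}P'(a)\le vP(a)$ and $\operatorname{Var}Q'(a)\le vQ(a)$ for all $a$. Then*
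$$\|\mathbb E\Pi(P',Q')-\Pi(P,Q)\|_*\le2kv,\qquad |\mathbb E\Pi_1(P',Q')-\Pi_1(P,Q)|\le2\sqrt{kv}.$$

*Proof.* Bins with $P(a)Q(a)=0$ contribute nothing. By concavity, $\mathbb E\Pi_t(P',Q')\le\Pi_t(P,Q)$ for all $t$, so the first norm is the integral of the signed difference. Now
$$\int_0^\infty\frac{\phi_t(x,y)}{t(1+t)}\,dt=(x+y)\log(x+y)-x\log x-y\log y .$$
The first term on the right is convex. Moreover, if $\mathbb Ex'=x$, then
$$\mathbb E[x'\log x']-x\log x\le\mathbb E[x'(x'/x-1)]=\operatorname{Var}(x')/x .$$
Hence each bin contributes at most $2v$. For the second claim, (4) gives the bound $\sqrt v\sum_a(\sqrt{P(a)}+\sqrt{Q(a)})\le2\sqrt{kv}$. ∎

**Lemma 5 (Signed variance reduction).** *For each $L\ge1$ there are signed measures $U_0,U_1,\dots$ on $[0,\infty)$, each of total mass one, such that $U_0$ is the point mass at zero and:*

*(a) for every $x\ge0$, the measure $T_x=\sum_j\mathrm{poi}_j(x)U_j$ is a probability measure with mean $x$ and variance at most $Cx/L$;*

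*(b) $\int|U_j|(dx')\le Ce^L$ and $\int|x'-j|\,|U_j|(dx')\le Ce^L\sqrt j$.*

*Proof.* Let $K$ be a finite, rotation-invariant signed measure of mass one on $\mathbb R^4$. For $x>0$, choose $u\in\mathbb R^4$ with $|u|^2=x$. Define $S_K(x,\cdot)$ on $(0,\infty)$ by
$$\int_{(0,\infty)}g(x')\,S_K(x,dx')=\int\frac{|u|^2}{|u+z|^2}\,g(|u+z|^2)\,K(dz),$$
and give it the mass at zero that makes its total mass one. Let $S_K(0,\cdot)$ be the point mass at zero. These kernels have three properties.

First, suppose $K$ is uniform on the sphere of radius $\varrho$. By Newton's theorem in $\mathbb R^4$, the average of $|u+z|^{-2}$ is $1/\max\{x,\varrho^2\}$. Thus $S_K(x,\cdot)$ is a probability measure. Its mean is $x$ and its second moment is $x(x+\varrho^2)$, so its variance is $x\varrho^2$. A general $S_K$ is the corresponding signed mixture over radii.

Second, applying $S_K$ and then $S_{K'}$ gives $S_{K*K'}$, because the factors $|u+z|^2$ cancel.

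Third, let $\gamma$ have density $\pi^{-2}e^{-|z|^2}$. For $z\sim\gamma$, the noncentral chi-square formula shows that $|u+z|^2$ has law $\sum_j\mathrm{poi}_j(x)\,\mathrm{Gamma}(j+2,1)$. Multiplying its density at $x'$ by $x/x'$ gives $\sum_j\mathrm{poi}_{j+1}(x)\,\mathrm{Gamma}(j+1,1)$. Hence $S_\gamma(x,\cdot)$ is the law of $\Gamma_N$, where $N\sim\mathrm{Poi}(x)$, $\Gamma_j\sim\mathrm{Gamma}(j,1)$ independently, and $\Gamma_0=0$.

Now fix a radial Schwartz probability density $K_1$ whose Fourier transform is supported in the unit ball. One example is the normalized square of the inverse transform of a real, smooth, radial bump supported in the ball of radius $1/2$. Let $K_L(z)=L^2K_1(\sqrt Lz)$ and define $H$ by
$$\hat H(\zeta)=\hat K_1(\zeta/\sqrt L)\,e^{|\zeta|^2/4}.$$
Then $H$ is real and radial, has integral one, and satisfies $\gamma*H=K_L$. Set $U_j=\mathbb E\,S_H(\Gamma_j,\cdot)$.

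The second and third properties give $T_x=S_{K_L}(x,\cdot)$. By the first, this is a probability measure with mean $x$ and variance $x\int|z|^2K_L=Cx/L$. This proves (a).

The function $\hat H$ is supported in a ball of volume $CL^2$, and its derivatives up to order six are bounded by $CL^3e^{L/4}$. Therefore
$$|H(z)|\le CL^5e^{L/4}(1+|z|^2)^{-3},\qquad \int(1+|z|)\,|H(z)|\,dz\le Ce^L .$$
Starting from $\Gamma_j$, the spherical kernel of radius $\varrho$ has expected distance from $j$ at most
$$\mathbb E|\Gamma_j-j|+\varrho\,\mathbb E\sqrt{\Gamma_j}\le(1+\varrho)\sqrt j .$$
Integrating over radii against $|H|$ proves (b). ∎

## B The summary scheme: statistical error

By (2), the next proposition gives all the upper bounds in Theorem 3.

**Proposition 6.** *For $2\le m\le k$, there is an $m$-bit summary scheme with*
$$\mathbb E\|\hat\Pi-\Pi\|_*\le C\mathcal E,\qquad \mathbb E|\hat\Pi_1-\Pi_1|\le C(\sqrt\delta+m^{-1/2}).$$
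*The second bound is also attainable for $\mathrm H^2$.*

*Proof.* The estimate zero suffices if $\delta=1$ or $m$ is bounded by a constant. Assume therefore that $\delta<1$ and that $m$ is large. Put
$$\bar n=n/2,\qquad L=\tfrac1{20}\log m\ge1,\qquad J=\lfloor m/20\rfloor,\qquad r=\lfloor m^{3/4}\rfloor .$$
We first analyze an ideal scheme in which each party uses an independent $\mathrm{Poi}(\bar n)$ number of observations. The counts $N_a\sim\mathrm{Poi}(\bar nP(a))$ and $M_a\sim\mathrm{Poi}(\bar nQ(a))$ are then all independent.

**Construction.** The seed supplies independent uniform signs $\xi_{ja}$, Cauchy variables $\omega_1,\dots,\omega_J$ of scale $1/2$, and uniform bins $a_1,\dots,a_r$. The two parties compute, respectively,
$$Z_j=\sum_a\xi_{ja}(N_a/\bar n)^{1/2+\mathrm i\omega_j},\qquad W_j=\sum_a\xi_{ja}(M_a/\bar n)^{1/2+\mathrm i\omega_j},$$
where zero counts contribute zero. They round each real and imaginary part to an adjacent integer, independently and without bias, obtaining $\tilde Z_j$ and $\tilde W_j$. Each party stores its rounded values and its counts in the bins $a_1,\dots,a_r$.

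With $d_t(j,j')=\iint\phi_t\,dU_j\,dU_{j'}-\phi_t(j,j')$, the estimate is
$$\hat\Pi_t=\frac1J\sum_{j=1}^J\operatorname{Re}\Big(t^{1/2-\mathrm i\omega_j}\tilde Z_j\overline{\tilde W_j}\Big)+\frac{k}{r\bar n}\sum_{l=1}^rd_t(N_{a_l},M_{a_l}). \tag{5}$$
If $n\ge km$, we omit the stored counts and the second sum.

**Bias.** Since $\mathbb Ee^{\mathrm i\omega s}=e^{-|s|/2}$,
$$\mathbb E\big[x^{1/2+\mathrm i\omega}(ty)^{1/2-\mathrm i\omega}\big]=x\wedge ty. \tag{6}$$
Given the counts, the first term of (5) therefore has mean $\bar n^{-1}\sum_a\phi_t(N_a,M_a)$. Including the correction gives
$$\mathbb E\hat\Pi_t=\frac1{\bar n}\sum_a\iint\phi_t\,dT_{\bar nP(a)}\,dT_{\bar nQ(a)} .$$
Lemma 4 applies with $v=C/(\bar nL)$, so $kv\le C\delta$. When the correction is omitted, it applies with $v=1/\bar n$, so $kv\le2/m$.

**Fluctuations.** By (4), $\operatorname{Var}\phi_t(N_a,M_a)\le2t\bar n(P(a)+Q(a))$. The conditional mean of the first term of (5) thus has variance at most $4t/\bar n$.

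The fourth-moment bound for random signs gives $\mathbb E|Z_j|^4\le3\,\mathbb E(\sum_aN_a/\bar n)^2\le9$, and likewise for $W_j$. Hence $\mathbb E|\tilde Z_j\tilde W_j|^2\le C$. The $J$ summands are independent given the counts, so sketching adds variance at most $Ct/J$.

By (4) and Lemma 5(b),
$$|d_t(j,j')|\le Ce^{2L}\sqrt t\,\big(\sqrt j+\sqrt{j'}\big),$$
and $d_t$ vanishes if either count is zero. Splitting the variance of the correction by conditioning on the counts bounds it by
$$\frac{k/r+1}{\bar n^2}\sum_a\mathbb E\,d_t(N_a,M_a)^2\le\frac{Cte^{4L}k}{nr}\le Ct\,\frac kn\,m^{-11/20}\le Ct\,\delta\,m^{-1/2}.$$
Altogether,
$$\mathbb E|\hat\Pi_t-\mathbb E\hat\Pi_t|\le C\sqrt t\,\big(n^{-1/2}+m^{-1/2}+\sqrt\delta\,m^{-1/4}\big).$$
Both claimed bounds follow for the ideal scheme, using $\|\sqrt t\|_*=\pi$, $\sqrt\delta\,m^{-1/4}\le\delta+m^{-1/2}$ and $n^{-1/2}\le\sqrt\delta$.

**Enforcing the budgets.** Each Poisson sample size exceeds $n$ with probability at most $2/n$.

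Encode an integer $z$ in signed unary, using $|z|+2$ bits. Then $\tilde Z_j$ takes at most $\sqrt2|Z_j|+6$ bits. Given counts with total at most $n$, we have $\mathbb E|Z_j|^2\le2$, so these lengths are independent with means at most $8$ and bounded variances. Their sum exceeds $m/2$ with probability at most $C/m$.

If $n<km$, each stored count has mean at most $m$. By Markov's inequality, all $r$ of them are at most $m^3$ except with probability $1/m$. They then fit in $m/2-1$ bits.

The remaining bit reports whether any of these events failed, in which case the output is zero. This adds at most $C(1/n+1/m)$ to either expected error.

Finally, for $\mathrm H^2$, take $t=1$, replace $\phi_1$ by $\sqrt{xy}$, and set every $\omega_j=0$. Then (4) and (6) remain valid, and these are the only properties of $\phi_1$ used for the second bound. ∎

## C Lower bounds for protocols

In this section $f$ is regular or generates $\mathrm{TV}$ or $\mathrm H^2$. By (1), estimating $D_f$ is equivalent to estimating
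$$\mathcal A(P,Q)=\sum_a\chi(P(a),Q(a))\in[0,\chi(1,1)].$$
Let $\varepsilon$ be the worst-case expected absolute error of a given $m$-bit protocol.

We use the following result of Hadar et al. [8, Eq. (10) and Theorems 4–5]. Let $(A_a,B_a)_{a\le\ell}$ be i.i.d. pairs of uniform signs with correlation $\eta$, where one party holds $A$ and the other holds $B$. For an interactive exchange of $m$ bits, let $\mathbb P_\eta$ be the joint law of $B$ and the transcript. Then
$$\mathrm{KL}(\mathbb P_\eta\|\mathbb P_0)\le\eta^2m\log2 .$$
Conditioning extends this to a shared seed. Pinsker's inequality gives the next lemma.

**Lemma 7.** *For any $\ell$, no exchange of $m$ bits lets the holder of $B$ distinguish $\eta=m^{-1/2}$ from $\eta=0$ with error probability at most $0.1$ under both hypotheses.*

### C.1 The square-root terms

**Proposition 8.** *We have $\varepsilon\ge c/\sqrt n$, even with unlimited communication. If $m\le k/1000$, then also $\varepsilon\ge c/\sqrt m$.*

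*Proof.* Take $Q=(1,0)$ and $P=(p,1-p)$, so that $\mathcal A=\chi(p,1)$. Choose $p_0\in(0,1/2)$ such that $f''$ gives positive mass to $(p_0,\infty)$. On $[p_0/2,p_0]$ the slope of $\chi(\cdot,1)$ is at least this mass. Le Cam's two-point argument, with parameters $c/\sqrt n$ apart, proves the first claim.

For the second, let $\ell=\lfloor k/2\rfloor$ and $\eta=m^{-1/2}$. Let $P$ and $Q$ be uniform on $\{(a,A_a):a\le\ell\}$ and $\{(a,B_a):a\le\ell\}$, respectively. The curator can sample from $P$, and the evaluator knows $Q$.

The ratio $\mathcal A/\chi(1,1)$ is the fraction of agreeing signs. Its mean is $1/2$ or $(1+\eta)/2$ under the two hypotheses. It deviates from its mean by more than $\eta/8$ with probability at most $16m/\ell\le0.032$. If $\varepsilon\le\chi(1,1)\eta/160$, Markov's inequality shows that choosing the nearer mean errs with probability below $0.1$. This contradicts Lemma 7. ∎

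### C.2 Priors with uniformly close count distributions

We use a high-frequency perturbation, as in lower bounds for deconvolution [7], and add a small common component that masks rare counts.

Let $b$ be the probability density proportional to $(\sin(u/12)/u)^6$. It is entire, and its Fourier transform is nonnegative and supported in $[-1/2,1/2]$. For real $u$ and $v\ge0$,
$$|b(u+\mathrm iv)|\le Ce^{v/2}(1+u^2)^{-3}. \tag{7}$$
Put $\nu(du)=b(u)\cos u\,du$. Its Fourier transform is nonnegative, is not identically zero, and vanishes on $(-1/2,1/2)$. Hence
$$\int u^j\,d\nu=0\quad(j=0,1,2),\qquad \int|u|\,d\nu=-\frac1\pi\int_{\mathbb R}\frac{\hat\nu(\zeta)}{\zeta^2}\,d\zeta=:-\kappa<0. \tag{8}$$

Fix $L\ge64$ and $s\ge0$, and let $w=e^{-L/64}$. Let $V_\pm$ have densities $b(u)(1\pm\cos u)$, and let $V_*$ have density proportional to $(1+u^2)^{-3}$. Define
$$\pi_*=\operatorname{Law}\Big(\frac{(s+V_*)^2}{L}+\frac L{64}\Big),\qquad \pi_\pm=(1-w)\operatorname{Law}\Big(\frac{(s+V_\pm)^2}{L}\Big)+w\,\pi_* .$$
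Write the resulting count distributions as $\int\mathrm{poi}_j\,d\pi_\pm=\mu(j)\pm\Delta(j)$.

**Lemma 9.** *The priors $\pi_\pm$ have a common mean $\bar x\le C(1+s)^2/L$. Moreover,*
$$\int(x-s^2/L)^2\,d\pi_\pm\le C(1+s)^2/L^2,\qquad |\Delta(j)|\le Ce^{-L/64}\mu(j)\quad\text{for all }j\ge0 .$$

*Proof.* The means agree by (8). The variables $V_\pm,V_*$ have finite fourth moments, so the displayed second moment is at most $C(1+s)^2/L^2+CwL^2$. Since $wL^4\le C$, both moment bounds follow.

Next,
$$\Delta(j)=(1-w)\operatorname{Re}\int_{\mathbb R}\mathrm{poi}_j\big((s+u)^2/L\big)\,b(u)\,e^{\mathrm iu}\,du .$$
The integrand is entire and decays at the ends of every horizontal strip, so we may replace $u$ by $u+\mathrm iv$. A direct calculation gives
$$\big|\mathrm{poi}_j\big((s+u+\mathrm iv)^2/L\big)\big|=e^{2v^2/L}\,\mathrm{poi}_j\big(((s+u)^2+v^2)/L\big).$$
Take $v=L/8$. Then $v^2/L=L/64$, and (7) yields
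$$|\Delta(j)|\le Ce^{2v^2/L-v/2}\int\mathrm{poi}_j\,d\pi_*=Ce^{-L/32}\int\mathrm{poi}_j\,d\pi_* .$$
The last claim follows from $\mu(j)\ge w\int\mathrm{poi}_j\,d\pi_*$. ∎

### C.3 The logarithmic term

Together with Prop. 8, the next result completes the proof of Theorem 3.

**Proposition 10.** *For any $m\ge2$, put $\delta'=1\wedge\frac{k}{n\log(m\wedge k)}$. Then $\varepsilon\ge c\,\delta'$ for regular $f$, and $\varepsilon\ge c\sqrt{\delta'}$ for $\mathrm{TV}$ and $\mathrm H^2$.*

*Proof.* Let $m'=m\wedge k$, $\eta=(m')^{-1/2}$ and $\bar n=200n$. Take $L=C_1\log m'$, with $C_1$ so large that $L\ge64$ and Lemma 9 gives $|\Delta|\le\eta\mu$. For a large constant $s_0\ge1$ and then a small constant $c_1$, set
$$\ell=(k-1)\wedge\lfloor c_1nL\rfloor,\qquad \sigma=s_0\sqrt{c_1nL/\ell}\ge s_0 .$$
If $\ell$ is below any fixed constant, then $k$ or $n$ is bounded. In that case $\delta'\le C/n$ and Prop. 8 suffices. We may therefore assume that $\ell$ is large.

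**Step 1: separation in one bin.** We choose $s$, $y$ and a scale $g\ge(1+s)/L$ such that
$$\Big|\int\chi(x,y)\,d(\pi_+-\pi_-)\Big|\ge cg,\qquad \int(\chi(x,y)-z)^2\,d\pi_\pm\le Cg^2 \tag{9}$$
for some number $z$. By homogeneity, the first integral equals
$$\frac{2(1-w)}L\int\chi\big((s+u)^2,Ly\big)\,\nu(du).$$

*Regular $f$.* Let $G(\tau)=\int\chi(u^2,\tau)\,\nu(du)$. Since $\int_0^\infty(u^2\wedge t\tau)\tau^{-3/2}d\tau=4|u|\sqrt t$, Fubini's theorem and (8) give
$$\int_0^\infty G(\tau)\,\tau^{-3/2}\,d\tau=-4\kappa\int_0^\infty\sqrt t\,f''(t)\,dt .$$
The right side is finite and nonzero. Fix $\tau_0>0$ with $G(\tau_0)\ne0$, and take $s=0$, $y=\tau_0/L$, $g=1/L$, $z=0$. The second part of (9) follows from $\chi(x,y)\le\chi(1,1)(x+y)$ and Lemma 9.

*Total variation.* Take $s=\sigma$, $y=z=s^2/L$ and $g=(1+s)/L$. The function $(s+u)^2\wedge s^2$ differs from $s^2+s(u-|u|)$ by at most $u^2$. Its $\nu$-integral is therefore $\kappa s+O(1)$, which gives the first part of (9) when $s_0$ is large. The second follows from $|x\wedge y-y|\le|x-y|$.

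*Hellinger distance.* Take $s=0$, $y=\sigma^2/L$, $g=\sigma/L$, $z=0$. The first integral in (9) equals $-2(1-w)\kappa g$, and the second equals $y\bar x\le Cg^2$.

In every case $\ell\max\{\bar x,y\}\le Cs_0^2c_1n$. We choose $c_1$ to make this at most $\bar n/2$.

**Step 2: two hypotheses.** Let $B_1,\dots,B_\ell$ be independent uniform signs. Under $H_1$ put $\theta=B$. Under $H_0$ let $\theta$ be an independent copy of $B$. Draw $x_a\sim\pi_{\theta_a}$ independently. Add a bin $0$ with $x_0=\bar n-\ell\bar x$, and let $\Sigma=\sum_{a=0}^\ell x_a\ge\bar n/2$. Define
$$P(a)=x_a/\Sigma\quad(0\le a\le\ell),\qquad Q(a)=y\,\mathbf 1\{B_a=1\}/\bar n\quad(1\le a\le\ell),$$
with the remaining mass of $Q$ on bin $0$.

Put $F=\sum_{a=0}^\ell\chi(x_a/\bar n,Q(a))$, and let $F_i(B)$ be its conditional mean given $B$ under $H_i$. The term for bin $0$ is determined by $B$, and $\chi(x,0)=0$. Thus (9) gives, under either hypothesis,
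$$|F_1(B)-F_0(B)|\ge\frac{cg}{\bar n}\,\#\{a:B_a=1\},\qquad \operatorname{Var}(F\mid B)\le\frac{C\ell g^2}{\bar n^2}.$$
By (3), $|F-\mathcal A(P,Q)|\le\chi(1,1)\,|\Sigma/\bar n-1|$. By Lemma 9, $\mathbb E(\Sigma-\bar n)^2\le C\ell g^2$.

Since $\ell$ is large, Chebyshev's inequality now gives a number $D=c\ell g/n$ such that, with probability at least $0.98$ under $H_i$,
$$|F_1(B)-F_0(B)|\ge D,\qquad |\mathcal A(P,Q)-F_i(B)|\le D/4. \tag{10}$$

**Step 3: from estimation to testing.** Give the curator counts $N_a\sim\mathrm{Poi}(x_a)$, independent given $x$. Their total has mean $\Sigma\ge100n$, so it is at least $n$ with probability above $0.99$. On this event, ordering the observations at random and keeping the first $n$ produces an i.i.d. sample from $P$. Otherwise the curator uses an arbitrary sample.

The parties run the protocol, and the evaluator selects the hypothesis whose $F_i(B)$ is nearer to the estimate. If $\varepsilon\le D/100$, then (10) and Markov's inequality bound each error probability by $0.02+0.01+0.04<0.1$.

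**Step 4: simulation from weakly correlated signs.** The pairs $(N_a,B_a)$, $1\le a\le\ell$, are independent. Given $B_a$, the count $N_a$ has law $\mu+B_a\Delta$ under $H_1$ and law $\mu$ under $H_0$.

Suppose instead that the curator holds signs $A_a$ whose correlation with $B_a$ is either $\eta$ or $0$. She draws $N_0\sim\mathrm{Poi}(x_0)$, and draws each other $N_a$ from
$$\mu+A_a\Delta/\eta .$$
This is a probability distribution, because $|\Delta|\le\eta\mu$ and $\sum_j\Delta(j)=0$. The resulting law of $(N,B)$ is exactly that of $H_1$ or $H_0$, respectively.

The test of Step 3 thus distinguishes the two correlations using $m$ bits. If $m>k$, the curator can instead send all $\ell<k$ signs and let the evaluator simulate the test. So $m'$ bits suffice, contradicting Lemma 7.

We conclude that $\varepsilon>D/100$. For regular $f$ we have $D\ge c\ell/(nL)\ge c\delta'$. In the other two cases, $D\ge c\ell\sigma/(nL)\ge c\sqrt{\delta'}$. ∎

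## D Separate smoothing: proof of Theorem 2

**Lower bound.** Let $\varepsilon$ be the worst-case error of a separately smoothed estimator. Prop. 8 gives $\varepsilon\ge c/\sqrt n$, so it remains to prove $\varepsilon\ge c(1\wedge k/n)$.

For $t>0$, define $\Phi(P)(a,t)=P(a)/(1+tP(a))$. We have
$$\int_0^\infty\frac{pq\,dt}{(1+tp)(1+tq)}=\frac{pq}{p-q}\log\frac pq ,$$
with value $p$ when $p=q$. By the closed form in [15, Appx. B], $1-\mathrm{FI}(P,Q)$ is the sum of this expression over the bins. Hence
$$\mathrm{FI}(P,Q)=\tfrac12\|\Phi(P)-\Phi(Q)\|_{L^2}^2 . \tag{11}$$

Let $\ell=\lfloor k/2\rfloor$, $\bar n=200n$ and $h^2=1\wedge\frac{\ell}{4\bar n}$. For $\theta\in\{\pm1\}^\ell$, put $P_\theta(a,\pm)=(1\pm h\theta_a)/(2\ell)$. Give the two parties Poisson counts with means $\bar nP_\theta$ and $\bar nP_{\theta'}$. Each extracts $n$ observations as in Step 3 above and applies its smoothing rule. An extraction fails with probability at most $p=e^{-\bar n/8}$.

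Let $E_{=}$ be the expected value of $\mathrm{FI}(\tilde P,\tilde Q)$ when $\theta=\theta'$ is uniform. Let $E_\perp$ be its expected value when $\theta,\theta'$ are independent and uniform. Pinsker's inequality gives $\mathrm{FI}\ge\frac23\mathrm{TV}^2$, and $\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta'})=h/2$ in the independent case. Therefore
$$E_=\le\varepsilon+2p,\qquad E_\perp\ge h^2/6-\varepsilon-2p. \tag{12}$$

We show that $E_=\ge E_\perp/2$. Let $\mu_\pm$ be the law of one party's two counts in block $a$ given $\theta_a=\pm1$. If a function $F$ of those counts has mean zero and variance one, Cauchy–Schwarz gives
$$\mathbb E[F\mid\theta_a]^2\le\sum\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\le\sum\big(\sqrt{\mu_+}-\sqrt{\mu_-}\big)^2=2-2e^{-(\bar n/\ell)(1-\sqrt{1-h^2})}\le\frac{2\bar nh^2}{\ell}\le\frac12 .$$
When $\theta=\theta'$, the two parties' counts in a block are independent given $\theta_a$, so their maximal correlation is at most $1/2$. The maximal correlation of a collection of independent pairs is the largest of the individual values [23]. The same bound thus holds for the full count vectors.

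Condition on all auxiliary randomness, so that $\Phi(\tilde P)$ and $\Phi(\tilde Q)$ are functions of the respective counts. Let $V$ and $V'$ be their total variances. By (11), the conditional value of $E_\perp$ is at least $(V+V')/2$. Applying the correlation bound to each coordinate in an orthonormal basis gives, conditionally,
$$E_\perp-E_=\le\tfrac12\sqrt{VV'}\le\tfrac12E_\perp .$$
Averaging proves $E_=\ge E_\perp/2$.

Combining this with (12) yields $\varepsilon\ge h^2/18-2p$. Since $h^2\ge1/(4\bar n)$ and $\bar n\ge200$, we obtain $\varepsilon\ge h^2/36\ge c(1\wedge k/n)$.

**Upper bound.** Let $N_a,M_a$ be the counts in the two samples of size $n$, and put $Z=\sum_a\phi_t(N_a,M_a)$. Deleting one $X$-observation from bin $a$ lowers $Z$ by at most $1$ and, by (3), by at most $\phi_t(N_a,M_a)/N_a$. The squares of these decrements therefore sum to at most $Z$. For the $Y$-observations, the corresponding sum is at most $tZ$. The Efron–Stein inequality gives
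$$\operatorname{Var}Z\le(1+t)\,\mathbb EZ\le(1+t)(1\wedge t)\,n\le2tn .$$
Lemma 4 with $v=1/n$ now shows that the empirical distributions satisfy
$$\mathbb E\|\Pi(\hat P_n,\hat Q_n)-\Pi(P,Q)\|_*\le\frac{2k}n+\pi\sqrt{\frac2n}.$$
The claim follows from (2) and $0\le\mathrm{FI}\le1$. ∎
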